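\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.45cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BB}[1]{\mathbb{B}_{#1,\beta}^n}
\newcommand{\DD}[1]{\mathbb{D}_{#1,\beta}^n}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tp}{\tilde\psi}
\newcommand{\tf}{\tilde f}

\title{\bfseries Critical intersections of Schatten $p$-balls\\ with exponents depending on the dimension}
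\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the intersection of two volume-normalized Schatten balls of self-adjoint real, complex or quaternionic $n\times n$ matrices near the critical dilation, when the exponents $p,q\in[1,\infty]$ depend on $n$. Sonnleitner and Th\"ale obtained a squared Tracy--Widom value as the critical limit for complex matrices with $p=2$ and $q=\infty$. We show that this value is the limit whenever $p=o(n^2)$ and $q/(np)^{2/3}\to\infty$. At the two borders of this range we find crossover laws given by the Airy process and the hard edge process. For $p\ne q$ and $q=o(\min\{n^2,(np)^{2/3}\})$ the transition is Gaussian, with an exponential correction when $q$ is very close to $p$. Up to subsequences, these regimes cover all sequences of distinct exponents.
\end{abstract}

\section{Introduction}

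Intersecting a high-dimensional convex body with dilates of a second one reveals where its volume lies. For two different volume-normalized $\ell_p^n$-balls, the dilated one having a finite exponent, Schechtman and Schmuckenschl\"ager \cite{SS91} proved that the limiting intersection volume jumps from $0$ to $1$ at a threshold. Schmuckenschl\"ager \cite{Sch98,Sch01} showed that it equals $1/2$ at the threshold itself.

This paper concerns the matrix version of the problem. Fix $\beta\in\{1,2,4\}$ and consider the self-adjoint $n\times n$ matrices with real, complex or quaternionic entries, respectively. They form a Euclidean space of dimension
\[
d_n:=\frac{\beta n^2}{2}+\beta\tau n,\qquad\text{where}\qquad \tau:=\frac1\beta-\frac12 .
\]
For $1\le p\le\infty$ let $\BB{p}$ be the set of matrices whose vector of eigenvalues has $\ell_p$-norm at most one, and let $\DD{p}$ be its dilate of volume one. For fixed finite $p\neq q$, Kabluchko, Prochno and Th\"ale \cite{KPT20} proved a zero-one law for $\vol(\DD{p}\cap t\DD{q})$ with threshold
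\[
t_{p,q}:=e^{\frac1{2p}-\frac1{2q}}\Big(\frac{2p}{p+q}\Big)^{1/q}.
\]
We extend $t_{p,q}$ to $(0,\infty]^2$ by continuity. The following result \cite[Theorem 3]{ST25} describes the threshold in one case. Here $F_\beta$ is the Tracy--Widom distribution function.

\begin{proposition}[Sonnleitner/Th\"ale]\label{prop:ST}
For $\beta=2$, the volume of $\DD{2}\cap t\DD{\infty}$ tends to $0$ if $t<e^{1/4}$, to $F_2(0)^2$ if $t=e^{1/4}$, and to $1$ if $t>e^{1/4}$.
\end{proposition}

There has since been progress for fixed exponents. Dworaczek Guera, Memin and Pain \cite{DMP25} proved a central limit theorem for the underlying $\beta$-ensembles and expanded $\log\vol(\BB{p})$ up to $o(n)$ for $p\ge2$. Sonnleitner \cite{Son25} obtained the expansion for $p>1$, and up to $o(1)$ for $\beta=2$ and $p\geq 1$. He also pointed out its relevance to critical intersections. Wang and Zeng \cite{WZ26} determined the exponential rates in the zero-one law.

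Fixed exponents do not show where the Tracy--Widom behavior ends, or how it is connected to the value $1/2$. We therefore let $p=p_n$ and $q=q_n$ be arbitrary sequences in $[1,\infty]$ and study
\[
V_n(y):=\vol\big(\DD{p}\cap e^{y}\,t_{p,q}\,\DD{q}\big),\qquad y\in\IR .
\]
The critical intersection has volume $V_n(0)$.

Let $\cA$ be the union of two independent Airy$_\beta$ point processes, normalized as in \cite{RRV11}, so that $\IP[\max\cA\le0]=F_\beta(0)^2$. (The conventions for $F_4$ differ by a dilation, which does not affect $F_4(0)$.) Put
\[
\Lambda_s:=\frac1s\log\Big(\sqrt\pi\,s^{3/2}\sum_{a\in\cA}e^{sa}\Big)\quad(0<s<\infty),\qquad \Lambda_\infty:=\max\cA .
\]
Our main result reads as follows.

\begin{theorem}\label{thm:soft}
Let $p=o(n^2)$ and $\ell_n:=(\sqrt2\,np)^{-2/3}$. If $q\ell_n\to s\in(0,\infty]$, then $\Lambda_s$ has no atoms and
\[
\lim_{n\to\infty}V_n(\ell_ny)=\IP[\Lambda_s\le y],\qquad y\in\IR .
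\]
In particular, $V_n(0)\to F_\beta(0)^2$ whenever $p=o(n^2)$ and $q/(np)^{2/3}\to\infty$.
\end{theorem}

When $p$ reaches the order $n^2$, the edge of the spectrum becomes hard. Let $\cB$ be the union of two independent copies of the hard edge process of \cite{RR09} with parameters $\beta$ and $2/\beta-1$, dilated by the factor $\beta$. Put
\[
W_u:=e^{-\min\cB}\Big(\sum_{b\in\cB}e^{-ub}\Big)^{-1/u}\quad(0<u<\infty),\qquad W_\infty:=1 .
\]

\begin{theorem}\label{thm:hard}
If $p/d_n\to u$ and $q/d_n\to v$ with $u,v\in(0,\infty]$, then
\[
\lim_{n\to\infty}V_n(y/d_n)=\IE\min\Big\{\frac{W_u}{\IE W_u},\ e^y\,t_{u,v}\frac{W_v}{\IE W_v}\Big\},\qquad y\in\IR .
\]
\end{theorem}

For the remaining range we need the Ullman distributions $\mu_p$ on $[-1,1]$, with densities
\[
\rho_p(x):=\frac p\pi\int_{|x|}^1\frac{t^{p-1}}{\sqrt{t^2-x^2}}\,\dd t\quad(p<\infty),\qquad \rho_\infty(x):=\frac1{\pi\sqrt{1-x^2}} .
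\]
For $q<\infty$ define
\begin{gather*}
N:=\frac{n}{\sqrt q\,(1+q/p)},\qquad \sigma_n:=\frac{|1-q/p|}{n\sqrt{2\beta q}},\\
\nu_{p,q}:=2\int\log\frac{\rho_q}{\rho_p}\,\dd\mu_\infty-\Big(\frac1p+\frac1q\Big)\int x\Big(\frac{\rho_q}{\rho_p}\Big)'(x)\,\mu_p(\dd x).
\end{gather*}
The condition $N\to\infty$ is equivalent to $q=o(\min\{n^2,(np)^{2/3}\})$.

\begin{theorem}\label{thm:gauss}
Suppose that $p\ne q$, $N\to\infty$ and $p/d_n\to u\in[0,\infty]$. Put $\nu_n:=\nu_{p,q}$ if $u=0$ and $\nu_n:=\nu_{\infty,q}$ if $u>0$. Let $\cG$ be standard Gaussian and let $\cE$ be an independent standard exponential variable. Then
\[
\lim_{n\to\infty}\ \sup_{y\in\IR}\Big|V_n(y)-\IP\Big[\sigma_n\cG-\frac{\cE}{d_n}\le y+\frac{\tau\nu_n}{n}\Big]\Big|=0 .
\]
If $q/p$ stays away from $1$, then $d_n\sigma_n\to\infty$ and $\cE$ can be omitted. In this case $V_n(0)\to1/2$ for $\beta=2$.
\end{theorem}

\begin{remark}
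Every sequence of pairs $p\ne q$ has a subsequence covered by one of the three theorems. Indeed, if $q=\infty$ or $N$ is bounded, then $q\ge c\min\{n^2,(np)^{2/3}\}$ for some $c>0$. For $p=o(n^2)$ this keeps $q\ell_n$ away from zero. If $p/n^2$ stays away from zero, then so does $q/n^2$.
\end{remark}

\begin{remark}
The assumption $p=o(n^2)$ in Theorem \ref{thm:soft} cannot be weakened to $p=O(n^2)$. For $q=\infty$ the critical limit in Theorem \ref{thm:hard} is continuous in $u$ and tends to $1$ as $u\to\infty$. By Theorem \ref{thm:soft} and a diagonal argument, it tends to $F_\beta(0)^2$ as $u\to0$. Likewise, $\IP[\Lambda_s\le0]$ is continuous in $s\in(0,\infty]$, and for $\beta=2$ it tends to $1/2$ as $s\to0$ by Theorem \ref{thm:gauss}. Hence, for complex matrices, every number in $[1/2,1]$ occurs as a critical limit.
\end{remark}

For $p=2$ and integer powers, the change in the fluctuations of traces at $q\asymp n^{2/3}$ is known from the work of Sinai and Soshnikov \cite{SiS98,Sos99}; see \cite{GS18} for Gaussian $\beta$-ensembles. For fixed exponents, parts of Theorem \ref{thm:gauss} can be assembled from \cite{DMP25,Son25}. The difficulty here is uniformity in $p$: the potential $|x|^p$ is rough at the origin for small $p$ and degenerates into a wall as $p\to\infty$. We rely on three tools.
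\begin{itemize}
\item[1.] A rigidity estimate, uniform in $p\in[1,\infty]$, is obtained by resampling one particle and applying the minimum principle. The resampling idea comes from Ameur's use of Lagrange interpolation polynomials for planar Coulomb gases \cite{Ame21}.
\item[2.] The loop equation method \cite{Joh98,BLS18,LLW19}, with an explicit vector field, gives the Gaussian regime and volume asymptotics that are uniform in $p$.
\item[3.] At the edges we condition on all but a few particles, as in \cite{BEY14}, and compare the conditional laws by stochastic monotonicity. This also gives the asymptotic independence of the two edges, and in particular \cite[Conjecture 4]{ST25}.
\end{itemize}

Section \ref{sec:frame} sets up the log-gas and proves the rigidity estimate, and Section \ref{sec:vol} treats volumes. Theorems \ref{thm:soft} and \ref{thm:hard} are proved in Section \ref{sec:edge}, and Theorem \ref{thm:gauss} in Section \ref{sec:gauss}.

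\section{A general framework}\label{sec:frame}

Unless indicated otherwise, the positive constants $c,C$ and those implied by $\asymp$ and $O(\cdot)$ depend only on $\beta$. In particular, they do not depend on $n,p,q$. We write $\mu(f)=\int f\,\dd\mu$.

Let $\alpha_s:=\mu_\infty(|x|^s)$, so that $\alpha_s\sim\sqrt{2/(\pi s)}$ as $s\to\infty$. Put $Q_p(x):=|x|^p/(p\alpha_p)$, and let $Q_\infty$ be $0$ on $[-1,1]$ and $+\infty$ elsewhere. Under $\IP=\IP_p$, the vector $X\in\IR^n$ has density
\[
\mathcal Z_p^{-1}\prod_{i<j}|x_i-x_j|^\beta\prod_{i}e^{-\beta nQ_p(x_i)} .
\]
Its ordered coordinates are $X_{(1)}>\dots>X_{(n)}$. The equilibrium measure of this gas is $\mu_p$, see \cite[Sections I.3 and IV.5]{SaT97}. Thus, with $U(z):=\int\log|z-y|\,\mu_p(\dd y)$ and a suitable constant, the function $\zeta:=Q_p-U-\mathrm{const}$ is non-negative and vanishes on $[-1,1]$. Moreover, $\mu_p(|x|^s)=\alpha_s/(1+s/p)$. We set
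\[
L:=\sum_i\delta_{X_i}-n\mu_p,\qquad D(x):=L((x,\infty)),\qquad m(E,\eta):=n\mu_p([E-\eta,E+\eta]).
\]

It is convenient to use the dilates $\KK_p:=(n\alpha_p/2)^{1/p}\BB{p}$ and $\KK_\infty:=\BB{\infty}$, together with
\[
w(p):=\frac1{2p}+\frac1{d_n}\log\frac{\vol(\KK_p)}{\vol(\KK_\infty)},\qquad
T_s:=\frac1s\log\frac{\sum_i|X_i|^s}{n\mu_p(|x|^s)},\qquad T_\infty:=\log\max_i|X_i| .
\]
By Weyl's integration formula and polar integration, the eigenvalues of a uniform matrix in $\BB{p}$, in random order, are distributed as $e^{-\cE/d_n}X/\|X\|_p$ with $\cE$ independent of $X$; see \cite[Corollary 4.3]{KPT20}. The gauge of $\KK_s$ at a matrix with eigenvalues $X$ is $e^{T_s}(2/(1+s/p))^{1/s}$. Therefore
\begin{equation}\label{eq:V}
V_n(y)=\IP_p\big[T_q-T_p-\cE/d_n\le y+w(p)-w(q)\big].
\end{equation}
For $p<\infty$ the same formulas show that $\beta n\sum_iQ_p(X_i)$ is Gamma distributed with shape $d_n/p$, and that
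\begin{equation}\label{eq:Z}
\frac{\vol(\KK_p)}{\vol(\KK_\infty)}=\frac{\mathcal Z_p}{\mathcal Z_\infty}\,\frac{(\beta n^2/2p)^{d_n/p}}{\Gamma(1+d_n/p)} .
\end{equation}

Next we collect uniform estimates for $\mu_p$. The substitution $t^2=u^2+(1-u^2)x^2$ gives
\[
\rho_p(x)=\frac p\pi\sqrt{1-x^2}\,R_p(x),\qquad R_p(x):=\int_0^1B^{p/2-1}\dd u,\qquad B:=u^2+(1-u^2)x^2 .
\]
The function $R_p$ is positive and real analytic on $\IR\setminus\{0\}$, and $R_p(1)=1$. Put $\lambda(x):=1+|\log x|$ and $H_p:=\int\log(\rho_\infty/\rho_p)\,\dd\mu_\infty$.

\begin{lemma}\label{lem:ull}
\begin{itemize}
\item[(a)] For $p<\infty$, $0<x\le1+2/p$, $0\le k\le3$ and $j\in\{0,1\}$,
\[
R_p(x)\ge\frac c{1+p|1-x|},\qquad |\partial_x^k(p\partial_p)^jR_p(x)|\le\frac{C\lambda(x)^2}{1+p|1-x|}\big(x(|1-x|+1/p)\big)^{-k}.
\]
\item[(b)] For $|E|\le1$ and $0<\eta\le\eta'\le2$,
\[
c\Big(\frac{\eta'}\eta\Big)^{1/2}\le\frac{m(E,\eta')}{m(E,\eta)}\le C\Big(\frac{\eta'}\eta\Big)^{3/2},\qquad m(1,\eta)\asymp\frac{n\eta^{3/2}}{1/p+\eta}.
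\]
The upper bound on the ratio also holds for $\eta'>2$.
\item[(c)] If $x^*\in[-1,1]$ is the point nearest to $x\in\IR$ and $0<t\le2$, then $n(U(x\pm\ii t)-U(x))\le Cm(x^*,t)$.
\item[(d)] For $p<\infty$ the function $\zeta$ is convex on $[1,\infty)$. For $x>1$ and $t>0$,
\[
\zeta'(x)=p\sqrt{x^2-1}\,R_p(x),\quad n\zeta(x)\ge c\,m(1,x-1),\quad U(x+\ii t)-U(x)\le\frac{Ct^2\zeta(x)}{(x-1)^2}.
\]
\item[(e)] $0\le H_p\le Cp^{-1/2}$ and $|\partial_pH_p|\le C/p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For the lower bound, integrate only over $1-u\le c/(1+p|1-x|)$. The $x$-derivatives of $B$ are $O(1-u)$, so
\[
|\partial_x^k(p\partial_p)^jB^{p/2-1}|\le C\sum_{i=0}^k(p(1-u))^i\,(1+p|\log B|)\,B^{p/2-1-i}.
\]
If $x\ge1/2$ or $p\ge10$, then $(1+p|\log B|)B^{p/2-1-i}\le Ce^{-cp(1-u)|1-x|}$, and integration gives the claim. Otherwise we use $|\partial_x^kB|\le CB/x^k$, $|\log B|\le2\lambda(x)$ and $B^{p/2-1}\le C/(u+x)$.

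(b) Let $g(x):=1+\int_{\min\{x,1\}}^1u^{p-2}\dd u$, with $g=1$ for $p=\infty$. The preceding estimates, and $B\asymp(u+|x|)^2$ in the case $|x|\le1/2$, $p\le10$, give $\rho_p(x)\asymp g(|x|)\sqrt{1-|x|}/(1/p+1-|x|)$. Since $1\le g(x)/g(x')\le1+\log(x'/x)$ for $x\le x'$, it follows that
\[
m(E,\eta)\asymp n\eta\;g(|E|+\eta)\;\frac{\sqrt{1-|E|+\eta}}{1/p+1-|E|+\eta}.
\]
The factor $g$ is of order one for $|E|\ge1/2$, and the fraction is of order one for $|E|\le1/2$. This proves (b) for $\eta'\le2$. For $\eta'\geq2$ we have $m(E,\eta')=n$.

(c) The left-hand side is at most $\frac n2\int\log(1+t^2/(x^*-y)^2)\,\mu_p(\dd y)$. Split the integral dyadically in $|x^*-y|/t$ and use (b).

(d) Convexity holds because $U$ is concave on $[1,\infty)$. The Stieltjes transform of $\mu_p$ has boundary values $Q_p'-\ii\pi\rho_p$ on $(0,1)$, and analytic continuation gives the formula for $\zeta'$. Hence $\zeta(x)\asymp p(x-1)^{3/2}$ for $x\le1+1/p$. By convexity, $\zeta(x)\ge c\sqrt p\,(x-1)\ge c\sqrt{x-1}$ for larger $x$. Now (b) gives the second claim. It also gives $n\int(x-y)^{-2}\mu_p(\dd y)\le C(x-1)^{-2}m(1,x-1)$, which implies the third.

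(e) Jensen's inequality gives $H_p\ge0$. Further, $\rho_p/\rho_\infty\ge p(1-x^2)\int_0^1uB^{p/2-1}\dd u=1-|x|^p$, so $H_p\le\sum_{k\ge1}\alpha_{kp}/k\le Cp^{-1/2}$. The last bound follows from (a).
\end{proof}

The next estimate is used in all three regimes. Its error depends only on the expected number of particles between $x$ and the nearer edge.

\begin{proposition}\label{prop:rig}
For all $n$, all $p\in[1,\infty]$ and all $k\ge1$,
\begin{align}
\|D(x)\|_{L^k}&\le C_k\log^2\big(2+n\mu_p([|x|,\infty))\big),&&x\in\IR,\label{eq:rig}\\
\|D(1+\eta)\|_{L^k}&\le C_k\,e^{-c_km(1,\eta)},&&0\le\eta\le1.\label{eq:out}
\end{align}
\end{proposition}

\begin{proof}
We may assume $n\ge12$. Fix $z=E+\ii\eta$ with $|E|\le1$, $0<\eta\le2$ and $m:=m(E,\eta)\ge6$. Define
\[
h(\omega):=\int\log|\omega-y|\,L(\dd y),\qquad h_j(\omega):=h(\omega)-\log|\omega-X_j|,\qquad r_j:=\frac{|z-X_j|}\eta .
\]
The function $h_j$ does not depend on $X_j$. Let $\Delta(z):=\int(z-y)^{-1}L(\dd y)$, so that $|\Delta|=|\nabla h|$, and put
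\[
S=S(z):=\sum_jr_j^{-2},\qquad S':=\sum_jr_j^{-2}e^{\beta(h_j(z)-h_j(X_j)+n\zeta(X_j))},\qquad Y:=m+S+S' .
\]

\emph{Step 1: $\IE S'\le C\,\IE S$.} Let $P_z(x)=\eta/(\pi|z-x|^2)$. We claim that
\begin{equation}\label{eq:submean}
e^{\beta h_j(z)}\le C\int_{-1}^1e^{\beta h_j(x)}P_z(x)\,\dd x .
\end{equation}
The function $h_j$ is upper semicontinuous on the Riemann sphere and subharmonic off $[-1,1]$, also at infinity, where it equals $-\infty$. Apply a M\"obius map sending $z$ to $0$ and $\IR\cup\{\infty\}$ to the unit circle. It sends $P_z(x)\dd x$ to $\dd\theta/2\pi$, and $[-1,1]$ to an arc $\{|\theta|\le\alpha\}$ with $\alpha\ge\arctan(2/\eta)\ge\pi/4$. By reflection, the harmonic measure at $0$ of the complement of the arc is the equilibrium measure of the arc. Its density with respect to $\dd\theta/2\pi$ is
\[
\pi_\alpha(\theta)=\frac{\cos(\theta/2)}{\sqrt{\cos^2(\theta/2)-\cos^2(\alpha/2)}}\le\frac C{\sqrt{\alpha-|\theta|}} .
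\]
So $\int\pi_\alpha\log\pi_\alpha\le C$. Jensen's inequality and subharmonicity give $\log\int e^{\beta h_j}\ge\int(\beta h_j-\log\pi_\alpha)\pi_\alpha\ge\beta h_j(z)-C$, all integrals being over the arc with respect to $\dd\theta/2\pi$. This is \eqref{eq:submean}.

Given the other particles, $X_j$ has density $z_j^{-1}e^{\beta(h_j-n\zeta)}$ for some $z_j>0$. Let $\IE_j$ be the corresponding expectation. Then $\IE_j[P_z(X_j)e^{-\beta(h_j-n\zeta)(X_j)}]\le1/z_j$, while \eqref{eq:submean} gives $e^{\beta h_j(z)}\le Cz_j\IE_jP_z(X_j)$. Multiply these inequalities, use $r_j^{-2}=\pi\eta P_z(X_j)$, take expectations and sum over $j$.

\emph{Step 2: a local law.} Since $S'\le Y$ and $\beta\ge1$,
\begin{equation}\label{eq:hj}
h_j(X_j)\ge h(z)+n\zeta(X_j)-\log(\eta Yr_j^3).
\end{equation}
Put $\varepsilon_j:=\eta Y^{-2}r_j^{-3}$ and $\phi_j(\omega):=\frac1{2\varepsilon_j}\int_{-\varepsilon_j}^{\varepsilon_j}\log|\omega-X_j-\ii t|\,\dd t$. Then $\phi_j\ge\log\varepsilon_j-1$ and $\phi_j(\omega)\ge\log|\operatorname{Re}\omega-X_j|$. Let $\xi$ be the normalized restriction of $\mu_p$ to $[E-\eta,E+\eta]$, and define
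\[
\Phi(\omega):=\sum_j\phi_j(\omega)-nU(\omega)+6\int\log\frac{|\omega-y|}\eta\,\xi(\dd y).
\]
This function is continuous and tends to $+\infty$ at infinity. As $6\xi\le n\mu_p$, it is superharmonic off the segments $X_j+\ii[-\varepsilon_j,\varepsilon_j]$. Hence it attains its minimum on one of them.

By Lemma \ref{lem:ull}(b), $\xi([x-t,x+t])\le C(t/\eta)^{1/2}$ for all real $x$ and $t>0$. So the last integral in $\Phi$ is at least $\log r_j-C$ on the line $X_j+\ii\IR$. Together with \eqref{eq:hj}, this gives for all real $t$
\begin{equation}\label{eq:line}
\Phi(X_j+\ii t)\ge h(z)-3\log Y-C+n\zeta(X_j)-n\big(U(X_j+\ii t)-U(X_j)\big).
\end{equation}
For $|t|\le\varepsilon_j$, Lemma \ref{lem:ull}(b) and (c) bound the last term by
\[
Cm(X_j^*,\varepsilon_j)\le C(\varepsilon_j/\eta)^{1/2}m(E,2r_j\eta)\le Cm/Y\le C .
\]
Thus $\min\Phi\ge h(z)-C\log Y$. On the other hand, $\sum_j\varepsilon_j/|z-X_j|\le S/Y^2\le1$. Therefore $|\Phi(z)-h(z)|\le C$ and $\eta|\nabla\Phi(z)-\nabla h(z)|\le C$. Consequently $\Psi:=\Phi-\min\Phi$ is non-negative, harmonic in $\{\operatorname{Im}\omega>\eta Y^{-2}\}$, and satisfies $\Psi(z)\le C\log Y$. The gradient estimate for positive harmonic functions yields
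\[
\eta|\Delta(z)|\le C\log Y .
\]
By Lemma \ref{lem:ull}(b), $n\int\eta^2|z-y|^{-2}\mu_p(\dd y)\le Cm$. Hence $S\le Cm+\eta|\Delta(z)|\le Cm+C\log Y$. Step 1 now shows that $\IE Y$ is finite and at most $Cm+C\log\IE Y$. We conclude that
\begin{equation}\label{eq:local}
\IE Y\le Cm,\qquad\|\eta\Delta(z)\|_{L^k}\le C_k\log m,\qquad\|S\|_{L^k}\le C_km .
\end{equation}

\emph{Step 3: outliers.} For $p=\infty$ there are none, so let $p<\infty$. Take $E=1$, let $m$ exceed a large constant, and suppose that $X_j>1+\eta$. Choose $t=c_0(X_j-1)$ with $c_0>0$ so small that the last term in \eqref{eq:line} is at most $n\zeta(X_j)/2$. This is possible by Lemma \ref{lem:ull}(d). Then \eqref{eq:line} and Harnack's inequality in the half-plane give
\[
\tfrac12n\zeta(X_j)\le\Psi(X_j+\ii t)+C\log Y\le Cr_j\log Y .
\]
By convexity, $n\zeta(X_j)\ge cr_jn\zeta(1+\eta)\ge cr_jm$. So $\log Y\ge cm$, and \eqref{eq:local} implies $\IP[X_{(1)}>1+\eta]\le Ce^{-cm(1,\eta)}$. After enlarging $C$, this holds for all $\eta\le2$.

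Define $\eta_E$ by $m(E,\eta_E)=6$. For $\eta_1\le\eta\le1$,
\[
D(1+\eta)\le\sum_{l\ge0:\,2^l\eta\le1}5S(1+\ii2^l\eta)\mathbf 1\{X_{(1)}>1+2^l\eta\}+n\mathbf 1\{X_{(1)}>2\}.
\]
For $\eta<\eta_1$ we have $D(1+\eta)\le2S(1+\ii\eta_1)+D(1+\eta_1)$. Since $m(1,2^l\eta)\ge c2^{l/2}m(1,\eta)$, the Cauchy--Schwarz inequality and \eqref{eq:local} prove \eqref{eq:out}.

\emph{Step 4: counting.} We use Pleijel's contour argument \cite{Ple63}. By symmetry, monotonicity and \eqref{eq:out}, it suffices to treat $x\in[0,1]$ with $M:=n\mu_p([x,1])\ge6$. The function $\vartheta(\omega):=\int\arg(\omega-y)L(\dd y)$ satisfies $|\nabla\vartheta|=|\Delta|$ in the upper half-plane. Put $\kappa=1-x$ and join $x+\ii\eta_x$ to $1+\ii\eta_1$ by the polygonal path through $x+\ii\kappa$ and $1+\ii\kappa$. By Lemma \ref{lem:ull}(b), we have $6\le m\le CM$ along the path and $1\le\kappa/\eta_E\le CM^2$ for $E\in\{x,1\}$. Hence \eqref{eq:local} gives
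\[
\|\vartheta(x+\ii\eta_x)-\vartheta(1+\ii\eta_1)\|_{L^k}\le C_k\log^2M .
\]
At either endpoint $z=E+\ii\eta_E$ we use
\[
\Big|\arg(z-y)-\pi\mathbf 1\{y>E\}-\eta_E\operatorname{Re}\frac1{z-y}\Big|\le\frac{C\eta_E^2}{|z-y|^2}.
\]
It gives $|\vartheta(z)-\pi D(E)|\le\eta_E|\Delta(z)|+CS(z)+C$, which is bounded in $L^k$ by \eqref{eq:local}. So is $D(1)$ by \eqref{eq:out}, and \eqref{eq:rig} follows.
\end{proof}

Finally, we record a comparison principle. By the \emph{$K$-gas on an interval $I$ with force $G$} we mean the law on $\{x\in I^K:x_1>\dots>x_K\}$ with density proportional to $\prod_{i<j}(x_i-x_j)^\beta\prod_i\exp(\beta\int^{x_i}G)$.

\begin{lemma}\label{lem:mono}
Suppose that $\inf I\le\inf I'$, $\sup I\le\sup I'$ and $G\le G'$ on $I\cap I'$. Then the $K$-gas on $I$ with force $G$ is stochastically dominated, in the coordinatewise order, by the $K$-gas on $I'$ with force $G'$.
\end{lemma}

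\begin{proof}
By Preston's theorem \cite{Pre74} (see also \cite{KR80}), a probability density $f_1$ on $\IR^K$ is dominated by $f_2$ if $f_1(x\wedge y)f_2(x\vee y)\ge f_1(x)f_2(y)$ for all $x,y$. For the one-particle factors this inequality follows from the assumptions. For the pair factors the only non-trivial case is $x_i>y_i>y_j>x_j$, up to exchanging $x$ and $y$. There $(y_i-x_j)(x_i-y_j)-(x_i-x_j)(y_i-y_j)=(x_i-y_i)(y_j-x_j)>0$.
\end{proof}

\section{Volume asymptotics}\label{sec:vol}

We begin with an approximate integration by parts formula. Let $p\in[1,n^2]\cup\{\infty\}$ and $q\in[1,\infty)$ satisfy $N\ge1/2$. Note that $N\asymp m(1,1/q)$. Put $r:=\max\{p,q\}$ if $p<\infty$, and $r:=q$ if $p=\infty$. For finite $s\ge1$ define
\[
\psi_s(x):=\frac{x\rho_s(x)}{s\rho_p(x)}=\frac{xR_s(x)}{pR_p(x)},
\]
where the last expression is used for all $x\neq0$ and means $x(1-x^2)R_s(x)$ if $p=\infty$. We work with
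\[
f:=\sqrt q\,\Big(Q_q+2p\frac{Q_q-Q_p}{q-p}\Big),\qquad\psi:=\sqrt q\,\Big(\psi_q+2p\frac{\psi_q-\psi_p}{q-p}\Big).
\]
For $q=p$ the difference quotients are derivatives with respect to the index $s$. For $p=\infty$ we put $f:=-\sqrt q\,Q_q$ and $\psi:=-\sqrt q\,\psi_q$.

Write $\kappa=\kappa(x):=|1-x|+1/r$ for $x>0$. Let $\chi$ be a smooth even cutoff which equals $1$ for $n^{-12}\le|x|\le1+1/r$, vanishes unless $n^{-12}/2\le|x|\le1+2/r$, and satisfies $|\chi^{(k)}(x)|\le C(x\kappa)^{-k}$ for $k\le3$. Put
\begin{gather*}
\tp:=\chi\psi,\qquad\tf(x):=f(\min\{|x|,1+2/r\}),\qquad\Upsilon:=L(\tf)-\tau\mu_p(\psi'),\\
\epsilon:=N^{-1}\log^C(2+N)+e^{-cm(1,1/r)} .
\end{gather*}

\begin{lemma}\label{lem:stein}
For every Lipschitz function $F$ of $X$ with $|F|\le1$,
\[
\Big|\IE[F\Upsilon]-\frac1{\beta n}\IE\sum_i\tp(X_i)\partial_iF\Big|\le C\epsilon
\qquad\text{and}\qquad
\IE\Big|\frac1n\sum_i(\tp f')(X_i)-\frac12\Big|\le C\epsilon .
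\]
\end{lemma}

\begin{proof}
Write $\phi[x,y]:=(\phi(x)-\phi(y))/(x-y)$ and $\Xi\phi(x):=Q_p'(x)\phi(x)-\int\phi[x,y]\mu_p(\dd y)$. For $p=\infty$ this operator is only used on $(-1,1)$. Integration by parts gives
\begin{equation}\label{eq:loop}
\frac1{\beta n}\IE\sum_i\tp(X_i)\partial_iF=\IE\Big[F\Big(L(\Xi\tp)-\tau\mu_p(\tp')-\frac\tau nL(\tp')-\frac{A}{2n}\Big)\Big],
\end{equation}
where $A:=\iint\tp[x,y]L(\dd x)L(\dd y)$. The deterministic term of highest order has vanished because $\mu_p$ minimizes the energy. For $p=\infty$ we use here that $\tp(\pm1)=0$, which also removes the boundary terms.

\emph{Identities.} For $0<|x|<1$ the equilibrium conditions for $\mu_p$ and $\mu_s$ give
\[
\Xi\psi_s(x)=\mathrm{p.v.}\!\int\frac{y\rho_s(y)}{s(x-y)}\dd y=\frac{xQ_s'(x)-1}s=Q_s(x)-\frac1s .
\]
For $p<\infty$ this persists for $|x|>1$, by the formula for $\zeta'$ in Lemma \ref{lem:ull}(d) applied to $p$ and to $s$. Also $\mu_p(\psi_sQ_{s'}')=s^{-1}\mu_s(xQ_{s'}')=1/(s+s')$. By linearity,
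\[
\Xi\psi=f+q^{-1/2},\qquad\mu_p(\psi f')=\tfrac12 .
\]

\emph{Pointwise bounds.} For $0<x\le1+2/r$ and $k\le3$, Lemma \ref{lem:ull}(a) yields
\begin{equation}\label{eq:psi}
|\psi^{(k)}(x)|\le C\lambda(x)^C\sqrt q\,\frac{x(1/p+\kappa)}{1+q\kappa}(x\kappa)^{-k}\le C\Theta(x)(x\kappa)^{1-k},\qquad\Theta(x):=\frac nN\frac{\lambda(x)^C}{1+q\kappa}.
\end{equation}
If $q/p\in[1/2,2]$, this uses the bound on $s\partial_sR_s$ for $s$ between $p$ and $q$. Otherwise, the coefficient of $\psi_q$ in $\psi$ is $O(\sqrt q)$, that of $\psi_p=x/p$ is $O(\sqrt q\,p/r)$, and we use $1/r\le2\kappa/(1+q\kappa)$. The same case distinction gives $|\tf|\le C$ and $|f^{(k)}(x)|\le C\lambda(x)\,x\,(x\kappa)^{-k}$ for $k=1,2$. Hence $\tp$ also satisfies \eqref{eq:psi}, and $|(\tp f')'|\le C\Theta/(x\kappa)$ after enlarging the power of $\lambda$.

\emph{The cutoff.} The part $\psi_0$ of $\psi$ removed near the origin satisfies $|\psi_0'(x)|\le Cn\lambda(|x|)^C$ and is supported in $|x|\le n^{-12}$. Its H\"older norm of order $2/3$ is therefore $O(n^{-2})$. Since $\int|x-y|^{-1/3}\mu_p(\dd y)\le C$, we get $\Xi\psi_0=O(n^{-2})$. Likewise, $\mu_p(\psi_0')$ and $\mu_p(\psi_0f')$ are $O(n^{-2})$.

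For $p<\infty$ and $x>1+1/r$ we have $\Xi\tp(x)=\zeta'(x)\tp(x)+\int\tp(y)(x-y)^{-1}\mu_p(\dd y)$. The first term is $O(\sqrt{q/r})$ by \eqref{eq:psi} and Lemma \ref{lem:ull}(d). The second is bounded as well, because
\[
\frac{|\psi(y)|\rho_p(y)}{1-|y|}\le\frac{C\lambda(|y|)^C\sqrt q}{\sqrt{1-|y|}\,(1+q(1-|y|))}.
\]
Thus $\Xi\tp=\tf+q^{-1/2}+O(n^{-2})+O(1)\mathbf 1\{|x|>1+1/r\}$. By \eqref{eq:out}, $\IE|L(\Xi\tp)-L(\tf)|\le C\epsilon$.

\emph{The fluctuation terms.} It remains to prove that
\begin{equation}\label{eq:A}
\IE\big[|A|+|L(\tp')|+|L(\tp f')|\big]\le C\frac nN\log^C(2+N).
\end{equation}
Decompose $\tp$ by a smooth partition of unity according to the dyadic size $\delta$ of $|x|\kappa(|x|)$. Each piece $\phi$ is supported in an interval $J$ of length $O(\delta)$ and satisfies $|\phi^{(k)}|\le C\theta\delta^{1-k}$ for $k\le3$, where $\theta$ is the size of $\Theta$ on $J$. The kernel $\partial_x\partial_y\phi[x,y]$ is $O(\theta(\delta+|x-y|)^{-2})$ and vanishes unless $x\in J$ or $y\in J$. Since $L=-\dd D$, the contribution of $\phi$ to \eqref{eq:A} is at most
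\[
C\theta\int_J\int_\IR\frac{\|D(x)\|_{L^2}\|D(y)\|_{L^2}}{(\delta+|x-y|)^2}\dd y\,\dd x+\frac{C\theta}\delta\int_J\|D(x)\|_{L^1}\dd x .
\]
For a piece with $\kappa\asymp\delta$, \eqref{eq:rig} and Lemma \ref{lem:ull}(b) bound this by $C\theta\log^4(2+m(1,\delta))$. Here $\theta\le Cn/(N(1+q\delta))$ and $m(1,\delta)\le CN(1+q\delta)^{3/2}$. The sum over dyadic $\delta\ge1/r$ is at most $C(n/N)\log(2r/q)\log^4(2+N)$. Moreover $r/q\le\max\{1,4N^2\}$, because $p\le n^2$ when $p$ is finite.

The remaining $O(\log n)$ pieces lie near the origin and contribute at most $C(n/N)q^{-1}\log^Cn$. As $n\le2Nq^{3/2}$, this proves \eqref{eq:A}. Both assertions now follow from \eqref{eq:loop} and the identities above.
\end{proof}

We can now give volume asymptotics which are uniform in the exponent.

\begin{proposition}\label{prop:vol}
Define $\mathrm{err}(p)$ by
\[
w(p)=\frac{2\tau}n\Big(H_p-\frac1{2p}\Big)+\mathrm{err}(p).
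\]
Then $|\mathrm{err}(p)|\le Cn^{-2}\log^C(2+n/\sqrt p)$ for all $p\in[1,\infty]$. For $p\le n^2$ the same bound holds for $p\,|\partial_p\mathrm{err}(p)|$.
\end{proposition}

\begin{proof}
First let $p\ge c_0n^2$, with constants depending on $c_0$. Since $n\mu_\infty([x,1])\le Cn\sqrt{1-x}$, \eqref{eq:rig} gives
\begin{equation}\label{eq:hardmom}
\IE_\infty\sum_i|X_i|^p\le n\alpha_p+\int_{-1}^1p|x|^{p-1}\,\IE_\infty|D(x)|\,\dd x\le C .
\end{equation}
By Markov's inequality, $(2C)^{1/p}\BB{p}$ contains half of the volume of $\BB{\infty}$. Hence
\begin{equation}\label{eq:hardvol}
c\,\vol(\BB{\infty})\le\vol(\BB{p})\le\vol(\BB{\infty}).
\end{equation}
Also $p^{-1}\log(n\alpha_p/2)=O(n^{-2})$. So $w(p)=O(n^{-2})$, and $\mathrm{err}(p)=O(n^{-2})$ by Lemma \ref{lem:ull}(e).

Now let $p\le n^2$. A dot denotes $\partial_s$ at $s=p$. We apply Lemma \ref{lem:stein} with $q=p$ and $F=1$, so that $N=n/(2\sqrt p)$. The difference $f-\tf$ vanishes for $|x|\le1+2/p$ and is $O(|x|^{2p})$ elsewhere. The Gamma law gives $\IE(\sum_i|X_i|^p)^4\le CN^4$, so \eqref{eq:out} implies $\IE|L(f-\tf)|\le CN^2e^{-cN}$. The Gamma law also gives $\IE L(Q_p)=\tau/p=\tau\mu_p(\psi_p')$. Therefore
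\[
\IE L(\dot Q)=\tau\mu_p(\dot\psi')+O\big(p^{-3/2}N^{-1}\log^C(2+N)\big).
\]
Differentiating the Ullman density shows that $x\rho_p'=(p-1)\rho_p-p\rho_\infty$. An integration by parts then gives
\[
\mu_p(\psi_s')=\frac{1-p}s+\frac ps\int\frac{\rho_s}{\rho_p}\dd\mu_\infty,\qquad\text{so}\qquad\mu_p(\dot\psi')=-\frac1{p^2}-\partial_pH_p .
\]
Since $\mu_p(\dot Q)=-3/(4p^2)$, we obtain
\[
\partial_p\log\mathcal Z_p=-\beta n\,\IE\sum_i\dot Q(X_i)=\frac{3\beta n^2}{4p^2}+\beta\tau n\Big(\frac1{p^2}+\partial_pH_p\Big)+O\Big(\frac{\log^C(2+N)}p\Big).
\]
We have $(\log\Gamma)'(1+y)=\log y+O(1/y)$ and $d_n(1+\log\frac{\beta n^2}{2d_n})=\frac{\beta n^2}2+O(1)$. So the last fraction in \eqref{eq:Z} has logarithmic derivative $-\beta n^2/(2p^2)+O(1/p)$. Altogether,
\[
d_n\,\partial_pw(p)=\beta\tau n\,\partial_p\Big(H_p-\frac1{2p}\Big)+O\Big(\frac{\log^C(2+N)}p\Big).
\]
As $\beta n/d_n=2/n+O(n^{-2})$, Lemma \ref{lem:ull}(e) gives the bound on $\partial_p\mathrm{err}$. Integration from $p$ to $n^2$ completes the proof.
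\end{proof}

\section{Proof of Theorems \ref{thm:soft} and \ref{thm:hard}}\label{sec:edge}

We use two known limit theorems, both in the sense of finite-dimensional distributions. Under $\IP_2$, the sequence $(2n^{2/3}(X_{(j)}-1))_{j\ge1}$ converges to the Airy$_\beta$ process \cite[Theorem 1.1]{RRV11}. Under $\IP_\infty$, the sequence $(d_n(1-X_{(j)}))_{j\ge1}$ converges to the dilated hard edge process in the definition of $\cB$. This is \cite[Proposition 12 and Corollary 17]{LV22} with $a=b=2/\beta-1$. We need the following extension.

\begin{lemma}\label{lem:edge}
\begin{itemize}
\item[(a)] Let $p=o(n^2)$. Under $\IP_p$, the sequences $a_j:=(X_{(j)}-1)/\ell_n$ and $(-X_{(n+1-j)}-1)/\ell_n$ converge jointly to two independent Airy$_\beta$ processes. Moreover, for $T,\varepsilon>0$ there is a constant $C_{T,\varepsilon}$ such that for all large $n$, with probability at least $1-\varepsilon$, the conditional density of $a_1$ given $a_2,\dots,a_n$ is at most $C_{T,\varepsilon}$ on $[-T,T]$.
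\item[(b)] Under $\IP_\infty$, the sequences $b_j:=d_n(1-X_{(j)})$ and $d_n(1+X_{(n+1-j)})$ converge jointly to two independent copies of the limit of $(b_j)$.
\end{itemize}
\end{lemma}

We first deduce the theorems. Assume $p=o(n^2)$ and write $\ell=\ell_n$, so that $p\ell\to0$. For $u\ge0$ put $\cN(u):=\#\{j:a_j>-u\}$ and $\bar\cN(u):=m(1,\ell u)$. By Lemma \ref{lem:ull}(a), (b) and \eqref{eq:rig},
\begin{equation}\label{eq:count}
\bar\cN(u)\to\frac2{3\pi}u^{3/2},\qquad\bar\cN(u)\le Cu^{3/2},\qquad\|\cN(u)-\bar\cN(u)\|_{L^4}\le C\log^2(2+u).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
The assumptions imply $q/p\to\infty$. By Proposition \ref{prop:vol} and Lemma \ref{lem:ull}(e), both $w(p)$ and $w(q)$ are $O(1/(n\sqrt p))$. By the Gamma law, $T_p=O_\IP(1/(n\sqrt p))$. Since $1/(n\sqrt p)\asymp(p/n^2)^{1/6}\ell=o(\ell)$, these terms and $\cE/d_n$ are negligible in \eqref{eq:V}. It remains to show that $T_q/\ell\to\Lambda_s$ in distribution and that $\Lambda_s$ has no atoms.

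For finite $q$ we have $n\mu_p(|x|^q)\sim\pi^{-1/2}(q\ell)^{-3/2}$. Let $s<\infty$. By \eqref{eq:count}, the particles in $[0,1-R\ell]$ contribute at most $C_s\int_R^\infty e^{-su/2}(1+u)^{3/2}\dd u$ to $\IE\sum_i|X_i|^q$, and this tends to zero as $R\to\infty$. The same holds on the negative axis. So Lemma \ref{lem:edge}(a) gives
\[
\sum_i|X_i|^q\to\sum_{a\in\cA}e^{sa}\in(0,\infty)
\]
in distribution, jointly with the extreme particles. Hence $T_q/\ell\to\Lambda_s$. As a function of $a_1\in[-T,T]$, the sum on the left has derivative at least $c_{s,T}>0$. The density bound in Lemma \ref{lem:edge}(a) and the tightness of $a_1$ therefore exclude atoms in the limit.

Let $s=\infty$. Then $T_q=\log\|X\|_q+o(\ell)$, and $\|X\|_\infty\le\|X\|_q\le\|X\|_{s'/\ell}$ for every fixed $s'$ and large $n$. Since $(s')^{-1}\log\sum_{a\in\cA}e^{s'a}\to\max\cA$ as $s'\to\infty$, we obtain $T_q/\ell\to\Lambda_\infty$. This variable has no atoms, again by the density bound.
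\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $X$ have law $\IP_\infty$ and put $\omega_p:=(\|X\|_\infty/\|X\|_p)^{d_n}\in(0,1]$. Polar integration gives $\vol(\BB{p})=\vol(\BB{\infty})\,\IE\omega_p$. Applied to the intersection, and with $t_{p,q}^{d_n}=t_{p/d_n,q/d_n}$, it gives
\[
V_n(y/d_n)=\IE\min\Big\{\frac{\omega_p}{\IE\omega_p},\ e^y\,t_{p/d_n,q/d_n}\frac{\omega_q}{\IE\omega_q}\Big\}.
\]
By \eqref{eq:rig}, $\IE\#\{j:b_j\le x\}\le C(1+\sqrt x)$. As in the previous proof, Lemma \ref{lem:edge}(b) now yields $\sum_i|X_i|^p\to\sum_{b\in\cB}e^{-ub}\in(0,\infty)$ for finite $u$. The convergence holds jointly with the analogous one for $q$ and with $\|X\|_\infty^{d_n}\to e^{-\min\cB}$. If $u=\infty$, then $\omega_p\to1$, because $\omega_p$ increases with $p$ and $W_{u'}\to1$ as $u'\to\infty$. The same applies to $v$. Thus $(\omega_p,\omega_q)\to(W_u,W_v)$ in distribution, and bounded convergence finishes the proof.
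\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
(a) Let $\cF_K:=\sigma(a_j:j>K)$. Given $\cF_K$, the vector $(a_1,\dots,a_K)$ is the $K$-gas on $(a_{K+1},\infty)$ with the decreasing force
\[
G_K(t):=\sum_{j>K}\frac1{t-a_j}-n\ell\,Q_p'(1+\ell t).
\]

\emph{Step 1: locations.} Let $\gamma_j:=(3\pi j/2)^{2/3}$ and $0<\delta<1$. The limit of $\bar\cN(\gamma_j\pm\delta)$ differs from $j$ by at least $c\delta j^{1/3}$. By \eqref{eq:count} and Markov's inequality,
\begin{equation}\label{eq:loc}
\limsup_{n\to\infty}\IP[|a_j+\gamma_j|>\delta]\le C\delta^{-4}j^{-4/3}\log^8(2+j).
\end{equation}
The right-hand side is summable in $j$.

\emph{Step 2: the far field.} Put $c_M:=2\sqrt{\gamma_M}/\pi$. We claim that for all $T,\varepsilon>0$,
\begin{equation}\label{eq:far}
\lim_{M\to\infty}\limsup_{n\to\infty}\IP\Big[\sup_{|t|\le T}|G_M(t)+c_M|>\varepsilon\Big]=0 .
\end{equation}
For $|t|\le T$, replacing $Q_p'(1+\ell t)$ by $Q_p'(1)$ changes $G_M$ by $O_T(n\ell^2p^{3/2})=o(1)$. As $\zeta'(1)=0$, we have $n\ell Q_p'(1)=\int_0^\infty\bar\cN(u)u^{-2}\dd u$. By \eqref{eq:loc} we may assume $a_{M+1}<-\gamma_M/2\le-2T$, and $\bar\cN(\gamma_M/2)<M$ for large $n$. Then
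\[
G_M(t)=\int_{\gamma_M/2}^\infty\Big(\frac{(\cN(u)-M)_+}{(t+u)^2}-\frac{(\bar\cN(u)-M)_+}{u^2}\Big)\dd u-\int_0^\infty\frac{\min\{\bar\cN(u),M\}}{u^2}\dd u+o(1).
\]
The second integral tends to $c_M$ by dominated convergence. The first is bounded in absolute value by
\[
C\int_{\gamma_M/2}^\infty\big(|\cN(u)-\bar\cN(u)|\,u^{-2}+Tu^{-3/2}\big)\dd u .
\]
By \eqref{eq:count}, the expectation of this bound tends to zero as $M\to\infty$, uniformly in $n$. This proves \eqref{eq:far}.

\emph{Step 3: tightness and the density bound.} For a large fixed $M$, with probability close to one we have $a_{M+1}<0$ and $G_M\le-1$ on $[0,\infty)$. By Lemma \ref{lem:mono}, $(a_1,\dots,a_M)$ is then conditionally dominated by the $M$-gas on $(0,\infty)$ with force $-1$. Together with \eqref{eq:loc}, this shows that every $a_j$ is tight.

Next choose $M$ according to \eqref{eq:far}. On an $\cF_1$-measurable event of probability at least $1-\varepsilon$, we have $G_1\ge G_M\ge-c_M-1$ on $(a_2,\infty)\cap[-T,T+1]$. There the conditional density $\varrho$ of $a_1$ satisfies $\varrho(t+x)\ge e^{-\beta(c_M+1)}\varrho(t)$ for $|t|\le T$ and $0\le x\le1$. Integrating over $x$ gives the density bound.

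\emph{Step 4: comparison.} Let $a'$, $\cF_K'$ and $G_K'$ refer to an independent system with $p=2$, to which Steps 1--3 also apply. Let $\varphi\colon\IR^k\to[0,1]$ be increasing and $1$-Lipschitz for the maximum norm. We evaluate it at the first $k$ particles. Fix $0<\delta<1$ and choose successively:
\begin{itemize}
\item $K\ge k$ such that $\sum_{j>K}\limsup_n\IP[|a_j-a_j'|>\delta/2]<\delta$;
\item $T$ such that, for large $n$ and with probability at least $1-\delta$, the first $K+1$ particles of both systems lie in $(-T+1,T-1)$;
\item $M>K$ such that, for large $n$ and with probability at least $1-\delta$, we have $|G_M(t)-G_M'(t')|\le\delta/(8T^2)$ whenever $|t|,|t'|\le T+1$.
\end{itemize}
Consider the event on which $|a_j-a_j'|\le\delta/2$ for $K<j\le M$, on which $|a_{K+1}|,|a_{K+1}'|<T-1$, and on which the last bound holds. It is measurable with respect to $\cF_K\vee\cF_K'$ and has probability at least $1-3\delta$ for large $n$. On this event, for $a_{K+1}'+\delta<t<T$,
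\[
G_K'(t-\delta)-G_K(t)\ge\sum_{K<j\le M}\Big(\frac1{t-\delta-a_j'}-\frac1{t-a_j}\Big)-\frac\delta{8T^2}\ge0 .
\]
Indeed, all summands are positive, and the first is at least $(\delta/2)/(2T)^2$. By Lemma \ref{lem:mono}, the law of $(a_j)_{j\le K}$ given $\cF_K$ and $a_1<T$ is dominated by the law of $(a_j'+\delta)_{j\le K}$ given $\cF_K'$ and $a_1'+\delta<T$. Removing the two upper constraints costs at most $\IP[a_1\ge T\mid\cF_K]+\IP[a_1'\ge T-1\mid\cF_K']$, whose expectation is at most $2\delta$.

The roles of the two systems can be exchanged. Hence $\IE\big|\IE[\varphi(a)\mid\cF_K]-\IE[\varphi(a')\mid\cF_K']\big|\le C\delta$. Integrating out the second system gives, for large $n$,
\begin{equation}\label{eq:cond}
\IE\big|\IE[\varphi(a)\mid\cF_K]-\IE\varphi(a')\big|\le C\delta .
\end{equation}
Such functions $\varphi$ determine convergence in distribution, so $(a_j)$ converges to the Airy$_\beta$ process. By symmetry, so does the sequence at the left edge. For large $n$ the $k$ leftmost particles are $\cF_K$-measurable, and therefore \eqref{eq:cond} also gives asymptotic independence.

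(b) Put $\theta_j:=\arccos X_{(j)}$. Since $n\mu_\infty([\cos\theta,1])=n\theta/\pi$, \eqref{eq:rig} gives $\IP[|n\theta_j/\pi-j|>\delta j]\le C_\delta j^{-2}$ for all $j\le n$ and $0<\delta<1/2$. Let $b'$ be an independent copy of $b$, and let $\gamma:=(1+\delta)^2/(1-\delta)^2$. We have $b_j=2d_n\sin^2(\theta_j/2)$, and the sine is increasing and concave on $[0,\pi/2]$. So for $K=K(\delta)$ large, with probability at least $1-\delta$,
\[
\gamma^{-1}b_j'\le b_j\le\gamma b_j'\qquad\text{for all }K<j\le n .
\]
Given $(b_j)_{j>K}$, the first $K$ points form the $K$-gas on $(0,b_{K+1})$ with force $\sum_{j>K}(t-b_j)^{-1}$. On the above event, Lemma \ref{lem:mono} places their conditional law between those of $(\gamma^{-1}b_j')_{j\le K}$ and $(\gamma b_j')_{j\le K}$. Thus \eqref{eq:cond} holds with $(\log b_j)$ in place of $(a_j)$, and independence follows as in (a).
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{sec:gauss}

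We first assume $p=o(n^2)$. Then $m(1,1/r)\to\infty$, so $\epsilon\to0$ in Lemma \ref{lem:stein}. Taking $F=e^{\ii\theta\Upsilon}$ there shows that $\varphi_n(\theta):=\IE e^{\ii\theta\Upsilon}$ satisfies
\[
\varphi_n'(\theta)=-\frac\theta{2\beta}\varphi_n(\theta)+O((1+|\theta|)\epsilon).
\]
Hence $\sqrt{2\beta}\,\Upsilon\to\cG$ in distribution. By \eqref{eq:out}, $L(f)=L(\tf)$ with probability tending to one.

Next we linearize $T_q-T_p$. For $s$ between $p$ and $q$ put
\[
N_s:=n\mu_p(|x|^s)\asymp m(1,1/s),\qquad y_s:=\frac{L(|x|^s)}{N_s}=\frac{s(1+s/p)}nL(Q_s),
\]
and $\mathcal R(s):=s^{-1}(\log(1+y_s)-y_s)$. Then
\begin{equation}\label{eq:lin}
T_q-T_p=\frac{q/p-1}{n\sqrt q}L(f)+\mathcal R(q)-\mathcal R(p).
\end{equation}
On the event $\max_i|X_i|\le1+1/r$ we have $|L(|x|^s)|\le\int_{|x|\le1+1/r}s|x|^{s-1}|D(x)|\dd x$. By \eqref{eq:rig} and Lemma \ref{lem:ull}(b), it follows that $y_s=O_\IP(N_s^{-1}\log^2N_s)$, where $N_s\to\infty$. We distinguish two cases, passing to subsequences if necessary.

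If $q/p\notin[1/2,2]$, then $\sigma_n\ge c/(sN_s)$ for $s\in\{p,q\}$, and so $\mathcal R(p)$ and $\mathcal R(q)$ are $o_\IP(\sigma_n)$. Moreover, $\sigma_n\ge c/(n\sqrt{\min\{p,q\}})$ and $n/\sqrt{\min\{p,q\}}\to\infty$. Proposition \ref{prop:vol} then shows that $\mathrm{err}(p)$ and $\mathrm{err}(q)$ are $o(\sigma_n)$.

If $q/p\in[1/2,2]$, then $\sigma_n\asymp|q-p|/(p^2N)$. For $s$ between $p$ and $q$ and $0<x\le1+1/r$, both $sx^{s-1}$ and $|s\partial_s(sx^{s-1})|$ are at most $Cp\lambda(x)e^{-cp|1-x|}$. Therefore $\sup_s(|y_s|+s|\partial_sy_s|)=O_\IP(N^{-1}\log^2N)$, and
\[
\mathcal R(q)-\mathcal R(p)=O_\IP\big(|q-p|\,p^{-2}N^{-2}\log^4N\big)=o_\IP(\sigma_n).
\]
The derivative bound in Proposition \ref{prop:vol} gives $\mathrm{err}(p)-\mathrm{err}(q)=o(\sigma_n)$.

It remains to collect the deterministic terms. With $J:=\int x(\rho_q/\rho_p)'\dd\mu_p$ we have $\mu_p(\psi_q')=(1+J)/q$, and hence
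\[
\frac{q/p-1}{\sqrt q}\mu_p(\psi')=\frac1q-\frac1p+\Big(\frac1p+\frac1q\Big)J .
\]
In both cases we also have
\[
w(p)-w(q)=\frac\tau n\Big(2(H_p-H_q)+\frac1q-\frac1p\Big)+o(\sigma_n).
\]
Since $H_p-H_q=\int\log(\rho_q/\rho_p)\dd\mu_\infty$, \eqref{eq:lin} yields
\[
T_q-T_p-w(p)+w(q)=\sigma_n\cG_n-\frac{\tau\nu_{p,q}}n,
\]
where $\cG_n$ is a function of $X$ which converges in distribution to $\cG$. The convergence of the distribution functions is uniform because the limit is continuous. Conditioning on $\cE$ in \eqref{eq:V} proves the theorem for $u=0$.

Now let $u>0$. Then $q=o(n^2)$ and $\sigma_n\sim1/(n\sqrt{2\beta q})$, so errors of order $n^{-2}$ are negligible. Let $X$ have law $\IP_\infty$, and define $T_q$, $f$, $\psi$ and $\Upsilon$ accordingly. Fix a smooth function $g\colon[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\Gamma_n:=g(\sum_i|X_i|^p)$ if $p<\infty$, and $\Gamma_n:=1$ if $p=\infty$. By \eqref{eq:hardvol}, $\IE_\infty\Gamma_n\ge c$, where constants may now depend on $u$.

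Let $\IP^*$ have density proportional to $\Gamma_n$ with respect to $\IP_\infty$. By polar integration, $X/\|X\|_p$ has the same law under $\IP^*$ as under $\IP_p$. Under $\IP^*$ we also have $\|X\|_p\le1$ and $\IP^*[\|X\|_p\le e^{-x/d_n}]\le Ce^{-x}$ for $x\geq0$, so that $\log\|X\|_p=O_{\IP^*}(n^{-2})$. The quantities $w(p)$, $p^{-1}\log(n\alpha_p/2)$ and $\log(t_{p,q}/t_{\infty,q})$ are all $O(n^{-2})$. The derivation of \eqref{eq:V} therefore gives
\[
V_n(y)=\IP^*\big[T_q+O_{\IP^*}(n^{-2})\le y-w(q)\big],
\]
with an error term that does not depend on $y$.

Apply Lemma \ref{lem:stein} under $\IP_\infty$ with $F=\Gamma_ne^{\ii\theta\Upsilon}$. On $[-1,1]$ we have $|\tp(x)|\le C\sqrt q\,(1-|x|)$. By \eqref{eq:hardmom}, the additional term coming from the derivative of $\Gamma_n$ is at most
\[
\frac{C\sqrt q}n\,\IE_\infty\sum_ip(1-|X_i|)|X_i|^{p-1}\le\frac{C\sqrt q}n\,\IE_\infty\sum_i|X_i|^{p/3}\le\frac{C\sqrt q}n\to0 .
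\]
So $\sqrt{2\beta}\,\Upsilon\to\cG$ under $\IP^*$ as well. Since $\IP^*\le C\IP_\infty$, the linearization of $T_q$ and the computation of the deterministic terms go through as above, with $1/p$, $H_p$, $T_p$ and $\mathcal R(p)$ replaced by zero. This gives the assertion with $\nu_{\infty,q}$.

Finally, if $q/p$ stays away from $1$, then $d_n\sigma_n\ge cN\to\infty$. For $\beta=2$ we have $\tau=0$, and so $V_n(0)\to1/2$. \qed

\begin{thebibliography}{99}

\bibitem{Ame21} Y.~Ameur. A localization theorem for the planar Coulomb gas in an external field. {\em Electron. J. Probab.}, 26, 2021.

\bibitem{BLS18} F.~Bekerman, T.~Lebl\'e, and S.~Serfaty. CLT for fluctuations of $\beta$-ensembles with general potential. {\em Electron. J. Probab.}, 23, 2018.

\bibitem{BEY14} P.~Bourgade, L.~Erd\H{o}s, and H.-T. Yau. Edge universality of beta ensembles. {\em Comm. Math. Phys.}, 332:261--353, 2014.

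\bibitem{DMP25} C.~Dworaczek Guera, R.~Memin, and M.~Pain. CLT for $\beta$-ensembles with Freud weights, application to the KLS conjecture in Schatten balls. arXiv:2511.05386, 2025.

\bibitem{GS18} V.~Gorin and M.~Shkolnikov. Stochastic Airy semigroup through tridiagonal matrices. {\em Ann. Probab.}, 46:2287--2344, 2018.

\bibitem{Joh98} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. {\em Duke Math. J.}, 91:151--204, 1998.

\bibitem{KPT20} Z.~Kabluchko, J.~Prochno, and C.~Th\"ale. Intersection of unit balls in classical matrix ensembles. {\em Israel J. Math.}, 239:129--172, 2020.

\bibitem{KR80} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. {\em J. Multivariate Anal.}, 10:467--498, 1980.

\bibitem{LLW19} G.~Lambert, M.~Ledoux, and C.~Webb. Quantitative normal approximation of linear statistics of $\beta$-ensembles. {\em Ann. Probab.}, 47:2619--2685, 2019.

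\bibitem{LV22} Y.~Li and B.~Valk\'o. Operator level limit of the circular Jacobi $\beta$-ensemble. {\em Random Matrices Theory Appl.}, 11, 2022. arXiv:2108.11039.

\bibitem{Ple63} \AA.~Pleijel. On a theorem by P.~Malliavin. {\em Israel J. Math.}, 1:166--168, 1963.

\bibitem{Pre74} C.~J. Preston. A generalization of the FKG inequalities. {\em Comm. Math. Phys.}, 36:233--241, 1974.

\bibitem{RR09} J.~A. Ram\'irez and B.~Rider. Diffusion at the random matrix hard edge. {\em Comm. Math. Phys.}, 288:887--906, 2009.

\bibitem{RRV11} J.~A. Ram\'irez, B.~Rider, and B.~Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. {\em J. Amer. Math. Soc.}, 24:919--944, 2011.

\bibitem{SaT97} E.~B. Saff and V.~Totik. {\em Logarithmic Potentials with External Fields}. Springer, Berlin, 1997.

\bibitem{SS91} G.~Schechtman and M.~Schmuckenschl\"ager. Another remark on the volume of the intersection of two $L_p^n$ balls. In {\em Geometric Aspects of Functional Analysis (1989--90)}, Lecture Notes in Math. 1469, pages 174--178. Springer, Berlin, 1991.

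\bibitem{Sch98} M.~Schmuckenschl\"ager. Volume of intersections and sections of the unit ball of $l_p^n$. {\em Proc. Amer. Math. Soc.}, 126:1527--1530, 1998.

\bibitem{Sch01} M.~Schmuckenschl\"ager. CLT and the volume of intersections of $l_p^n$-balls. {\em Geom. Dedicata}, 85:189--195, 2001.

\bibitem{SiS98} Ya.~G. Sinai and A.~B. Soshnikov. A refinement of Wigner's semicircle law in a neighborhood of the spectrum edge for random symmetric matrices. {\em Funct. Anal. Appl.}, 32:114--131, 1998.

\bibitem{Son25} M.~Sonnleitner. Next-order asymptotics for the volume of Schatten balls. arXiv:2512.04933, 2025.

\bibitem{ST25} M.~Sonnleitner and C.~Th\"ale. A note on critical intersections of classical and Schatten $p$-balls. {\em Random Matrices Theory Appl.}, 14:2550006, 2025.

\bibitem{Sos99} A.~Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. {\em Comm. Math. Phys.}, 207:697--733, 1999.

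\bibitem{WZ26} S.~Wang and Q.~Zeng. Volume asymptotics of Schatten ball intersection and difference. arXiv:2611.41258, 2026.

\end{thebibliography}

\end{document}
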